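\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dem}{\mathcal D^{\vartriangle}}
\newcommand{\cB}{\overline B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[Weak sharp minimizers with almost full dimension]{Nowhere dense sets of weak sharp minimizers with almost full dimension}
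\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uderzo derived global weak sharp minimality from a nondegeneracy condition on the Demyanov difference of the quasidifferential. We study how much of the geometry of the convex case this condition retains. Let $f$ be bounded below and $(1+\eps)$-Lipschitz on Euclidean $\R^n$, and let it be quasidifferentiable, with nondegeneracy constant $1$, outside its set of minimizers. We prove that the boundary of this set has Hausdorff dimension at most $(n-1)(1+\eps)$. For $0<\eps\le1$ we construct examples in which its dimension is at least $n-10\exp(-ne^{-C/\sqrt\eps})$. For $f=|h|$ and the set of minimizers at which $h$ changes sign, we obtain matching estimates with absolute constants. The largest dimension of that set exceeds $n-1$ by a quantity of order $\eps\log n$ when $\eps\le c/\log^2n$, and it is within $10e^{-\sqrt n}$ of $n$ when $\eps\ge C/\log^2n$ and $n$ is large.
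\end{abstract}

\maketitle

\section{Introduction and motivations}

Let $f:\R^n\to\R$ be bounded below, where $n\ge2$ and $\R^n$ carries the Euclidean norm. The problem
$$
 \min_{x\in\R^n}f(x) \leqno(\mathcal P)
$$
has \emph{global weak sharp minimizers} if $\Argmin f\neq\varnothing$ and, for some $\tau>0$,
$$
 \tau\dist(x,\Argmin f)\le f(x)-\inf f,\qquad\forall x\in\R^n .
$$
A convex function has this property if its subgradients outside $\Argmin f$ have norm at least $\tau$. Ng and Zheng \cite{NZ} extended this criterion by means of Fr\'echet subdifferentials. Uderzo \cite[Theorem 4.1]{U} extended it by means of quasidifferentials.

Recall that $f$ is \emph{quasidifferentiable} (q.d.) at $x$ if its directional derivative $f'(x;\cdot)$ exists and is a difference of two finite sublinear functions. The Demyanov difference of the two corresponding convex sets is
$$
 \Dem f(x)=\partial^\circ\big(f'(x;\cdot)\big)(0),
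$$
where $\partial^\circ$ is the Clarke subdifferential. Uderzo's condition requires $\dist(0,\Dem f(x))\ge\tau$ for all $x\notin\Argmin f$. For a Lipschitz function we normalize $\inf f=0$ and $\tau=1$, so that one parameter remains.

\begin{definition}\label{def:nd}
Let $\eps\ge0$. A function $h:\R^n\to\R$ is \emph{$\eps$-nondegenerate} if it is $(1+\eps)$-Lipschitz and, at every $x$ with $h(x)\ne0$, it is q.d. and satisfies $\dist(0,\Dem h(x))\ge1$. Its \emph{crossing set} is
$$
 Z(h)=\cl\{h>0\}\cap\cl\{h<0\}.
$$
\end{definition}

If $h$ is $\eps$-nondegenerate, so are $-h$ and $f=|h|$. By \cite[Theorem 2.4 and Lemma 3.6]{U}, $f$ then has global weak sharp minimizers, and $\Argmin f=h^{-1}(0)$. Nonnegative functions $h$ cover problem $(\mathcal P)$. Functions of both signs cover the equality constraints of \cite[Theorem 4.4]{U}. In all cases $Z(h)\subseteq\bd\Argmin|h|$.

Definition \ref{def:nd} requires no derivative at the minimizers. The statement of \cite[Theorem 4.1]{U} does require one, but its proof makes no use of it. We ask how many more solution sets the theorem reaches once this assumption is removed, and whether they must still resemble those of the convex case. Their size will be measured by the Hausdorff dimension, written $\dim$, of $\bd\Argmin f$. This is the set on which \cite[Proposition 4.3]{U} locates the nonsmoothness of $f$.

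\begin{example}
If $f$ is convex, then $\dim\bd\Argmin f\le n-1$. The same holds when $f$ is a difference of convex functions, $\Argmin f$ is compact, and the Clarke subgradients outside $\Argmin f$ are bounded away from zero \cite{PRZ}.
\end{example}

\begin{example}
The exhauster condition of \cite[Theorem 4.6]{U} places no restriction on the solution set. For every nonempty closed proper subset $S$ of $\R^n$, the $1$-Lipschitz function $\dist(\cdot,S)$ satisfies it with $\tau=1$. Our question is therefore specific to the condition on $\Dem$.
\end{example}

Taking suprema over all $\eps$-nondegenerate functions on $\R^n$, set
$$
 D_n(\eps)=\sup\dim Z(h),\qquad D^*_n(\eps)=\sup\dim\bd\Argmin|h| .
$$
Then $n-1\le D_n(\eps)\le D_n^*(\eps)\le n$. Throughout, $c$ and $C$ denote positive \emph{absolute} constants, whose values may change, and $\log$ is taken to base $2$.

We first prove that $D^*_n(\eps)\le(n-1)(1+\eps)$. One might hope that a small $\eps$ keeps the dimension close to $n-1$ uniformly in $n$. Our main construction disproves this. For $0<\eps\le c$ we show that
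\begin{equation}\label{eq:main1}
 \tfrac13\exp\big(-ne^{-c/\sqrt\eps}\big)\le n-D_n(\eps)\le10\exp\big(-ne^{-C/\sqrt\eps}\big),
\end{equation}
and for $0<\eps\le c/\log^2n$ that
\begin{equation}\label{eq:main2}
 c\,\eps\log n\le D_n(\eps)-(n-1)\le C\eps\log n .
\end{equation}
Thus, for large $n$, the quantity $D_n(\eps)$ passes from $n-1+o(1)$ to $n-o(1)$ while $\eps$ increases by a bounded factor around $1/\log^2n$. In our examples every minimizer belongs to the crossing set. The upper estimates of dimension in \eqref{eq:main1} and \eqref{eq:main2} are proved for $D_n$ only, not for $D_n^*$.

The closest earlier results belong to geometric measure theory. Lemma \ref{lem:ascent} below shows that $\bd\Argmin f$ is porous. Hence its dimension is less than $n$ (see \cite{KR}), and Salli's theorem \cite{Sa} bounds it by $n-1+C(n)/\log(1/\eps)$ for small $\eps$. We replace this rate by the linear one, which is optimal for each $n$. Crossing sets turn out to be approximable by hyperplanes, at all scales, with relative error $\theta$ of order $\sqrt\eps$. For such sets Mattila and Vuorinen \cite{MV} proved the bound $n-1+C(n)\theta^2$ when $\theta$ is small depending on $n$, and snowflake surfaces show that the dimension can exceed $n-1$ (see \cite{DT1}). To our knowledge, the dependence on $n$ found here is new even for flat hypersurfaces. It consists of the order $\log n$ of the best constant and the threshold $\theta\asymp1/\log n$.

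Section \ref{sec:gen} contains the facts that hold for all nondegenerate functions. Section \ref{sec:tools} develops tools whose constants do not depend on $n$. The examples and the matching estimates are stated and proved in Section \ref{sec:main}.

\section{Nondegeneracy and the boundary of the solution set}\label{sec:gen}

Weak sharpness comes from directions of descent. The condition on $\Dem$ also provides directions of ascent, and all our upper estimates rest on these. We write $B(x,r)$ and $\cB(x,r)$ for open and closed balls.

\begin{lemma}\label{lem:ascent}
If $h$ is $\eps$-nondegenerate, $x\in\cl\{h>0\}$ and $r>0$, then $\max_{\cB(x,r)}h\ge h(x)+r$.
\end{lemma}

\begin{proof}
By continuity we may assume $h(x)>0$. Fix $\sigma\in(0,1)$ and let $y$ maximize $h-\sigma|\cdot-x|$ on $\cB(x,r)$. Then $h(y)>0$. Put $p=h'(y;\cdot)$, let $\xi$ be the element of least norm in $\partial^\circ p(0)$, and let $v=\xi/|\xi|$. The Clarke derivative of $p$ satisfies
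$$
 -p(v)\le p^\circ(0;-v)=\max_{\zeta\in\partial^\circ p(0)}\langle\zeta,-v\rangle\le-1 .
$$
Since $p(v)>\sigma$, the point $y$ is not interior to the ball. Hence $h(y)\ge h(x)+\sigma r$. Let $\sigma\to1$.
\end{proof}

\begin{proposition}\label{pro:diff}
Let $f\ge0$ be $\eps$-nondegenerate for some $\eps$. Then $f$ is G\^ateaux differentiable at no point of $\bd\Argmin f$. The points of $\bd\Argmin f$ at which $f$ is directionally differentiable can be covered by countably many Lipschitz hypersurfaces.
\end{proposition}

\begin{proof}
Let $f$ be directionally differentiable at $x\in\bd\Argmin f$. Lemma \ref{lem:ascent} gives vectors $v_r$ with $|v_r|\le1$ and $f(x+rv_r)\ge r$. As $f$ is Lipschitz, any cluster point $v$ of $v_r$ for $r\to0$ satisfies $f'(x;v)\ge1$. This proves the first assertion, since a G\^ateaux derivative vanishes at a minimizer.

It also shows that $f>0$ on an open truncated cone with vertex $x$. We may choose the axis, aperture and height of this cone from countable sets. A set of minimizers sharing these data and having sufficiently small diameter lies in a Lipschitz graph, because none of its points lies in the cone of another.
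\end{proof}

So, for Lipschitz functions on $\R^n$, the semicontinuity hypothesis on $\Dem f$ in \cite[Proposition 4.3]{U} is unnecessary. Moreover, a set whose boundary has dimension greater than $n-1$ is not the solution set of any Lipschitz function satisfying \cite[Theorem 4.1]{U} as it is stated.

\begin{theorem}\label{thm:gen}
If $f\ge0$ is $\eps$-nondegenerate, then $\dim\bd\Argmin f\le(n-1)(1+\eps)$.
\end{theorem}

\begin{proof}
We begin with two facts on the perimeter of a finite union $O$ of balls. Let $B=B(y,t)$ and suppose $B(y,\rho)\subseteq O$. The divergence theorem for the field $(x-y)/|x-y|$ on $B\setminus O$ gives
\begin{equation}\label{eq:add}
 \Per(O\cup B)\le\Per(O)+\frac{n-1}{\rho}\vol(B\setminus O).
\end{equation}
Using the field $(x-y)/t$, one gets the same inequality with $n/t$ in place of $(n-1)/\rho$, with no assumption on $O$.

Next, suppose all radii in $O$ are at least $t$, and let $O^s$ be obtained by adding $s$ to each radius. Put $W(s)=\vol(O^s\setminus O)=\int_0^s\Per(O^u)\,du$. Adding the enlarged balls one at a time, \eqref{eq:add} gives $\Per(O^s)\le\Per(O)+(n-1)W(s)/t$. By Gronwall's lemma,
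\begin{equation}\label{eq:shell}
 W(s)\le s\,e^{(n-1)s/t}\Per(O).
\end{equation}

Now put $L=1+\eps$. Fix a compact set $K\subseteq\bd\Argmin f$ and $\eta\in(0,1/L)$. Let $t_k=(1-\eta)^k$, let $r=t_J$ for some integer $J\ge1$, and let $A$ be a maximal $6Lr$-separated subset of $K$. For each $x\in A$, Lemma \ref{lem:ascent} provides successively points $y_J(x),\dots,y_0(x)$ with
$$
 |y_J-x|\le2Lr,\qquad|y_k-y_{k+1}|\le L\eta t_k,\qquad f(y_k)\ge L(t_k+r).
$$
Let $O_k$ be the union of the balls $B(y_i(x),t_i)$ over $i\le k$ and $x\in A$. The set $O_0$ is a union of unit balls lying within distance $3L$ of $K$. Thus $\Per(O_0)\le n\vol(O_0)$ is bounded independently of $J$. Furthermore,
$$
 B(y_{k+1},(1-L\eta)t_k)\subseteq O_k,\qquad O_{k+1}\subseteq O_k^{\eps\eta t_k}.
$$
Hence \eqref{eq:add} and \eqref{eq:shell} yield
$$
 \Per(O_{k+1})\le\Lambda\Per(O_k),\qquad\Lambda=1+\frac{(n-1)\eps\eta\,e^{(n-1)\eps\eta}}{1-L\eta}.
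$$

The balls $B(x,3Lr)$, $x\in A$, are disjoint. Each contains the ball $B(y_J(x),r)$, which lies in $O_J$, and the ball $B(x,r)$, which misses $O_J$. By the relative isoperimetric inequality, $r^{n-1}\#A\le M\Lambda^J$ with $M$ independent of $J$. Therefore
$$
 \dim K\le n-1+\frac{\log\Lambda}{-\log(1-\eta)} .
$$
The last quotient tends to $(n-1)\eps$ as $\eta\to0$.
\end{proof}

\section{Some dimension-free tools}\label{sec:tools}

\subsection{Flat sets and their distance functions}

We use a two-sided form of the flatness introduced by Reifenberg \cite{Re}.

\begin{definition}
Let $0<\theta<1$. A nonempty closed set $\Sigma\subset\R^n$ is \emph{$\theta$-flat} if its complement is the disjoint union of two open sets $\Omega_+$, $\Omega_-$ with the following property. For all $x\in\Sigma$ and $r>0$ there is a unit vector $\nu$ such that
\begin{equation}\label{eq:flat}
 \{y\in B(x,r):\ \pm\langle\nu,y-x\rangle>\theta r\}\subseteq\Omega_\pm .
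\end{equation}
The \emph{signed distance} $s_\Sigma$ equals $\pm\dist(\cdot,\Sigma)$ on $\Omega_\pm$ and vanishes on $\Sigma$.
\end{definition}

The function $s_\Sigma$ is $1$-Lipschitz, $Z(s_\Sigma)=\Sigma$, and $\Sigma$ is nowhere dense.

\begin{lemma}\label{lem:flatnd}
Let $0<\eps\le1$. If $\Sigma$ is $(\sqrt\eps/16)$-flat, then $h=(1+\eps)s_\Sigma$ is $\eps$-nondegenerate, and $\Argmin|h|=Z(h)=\Sigma$.
\end{lemma}

\begin{proof}
Put $\theta=\sqrt\eps/16$. Let $y\notin\Sigma$ and $d=\dist(y,\Sigma)$. Let $U$ be the set of the unit vectors $(y-a)/d$, where $a$ ranges over the points of $\Sigma$ nearest to $y$. The directional derivative of $\dist(\cdot,\Sigma)$ at $y$ is $\min_{u\in U}\langle u,\cdot\rangle$ (see \cite[Section 3.4]{CS}). So $s_\Sigma$ is q.d. at $y$, and $\Dem s_\Sigma(y)$ is the convex hull of $U$ or of $-U$.

Let $a\ne b$ be nearest points, seen from $y$ under the angle $2\phi$. Then $|a-b|=2d\sin\phi$, and their midpoint $z$ satisfies $\dist(z,\Sigma)\ge d(1-\cos\phi)$. Apply \eqref{eq:flat} at $a$ with $r>|a-b|$. Since $b\in\Sigma$, we have $|\langle\nu,z-a\rangle|\le\theta r/2$. Thus $z\pm2\theta r\nu\in\Omega_\pm$, and so $\dist(z,\Sigma)\le2\theta r$. Letting $r\to|a-b|$ gives $\tan(\phi/2)\le4\theta$, whence $2\phi\le\sqrt\eps$. Therefore $\dist(0,\Dem s_\Sigma(y))\ge\cos\sqrt\eps\ge1/(1+\eps)$.
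\end{proof}

The next lemma turns a volume estimate into an estimate of Hausdorff dimension. The idea is Furstenberg's \cite{Fu}.

\begin{lemma}\label{lem:blow}
Let $Q=[0,1]^n$, $b>0$ and $0<s'<s$. Suppose that for infinitely many integers $j\ge0$ there is a $\theta$-flat set $\Sigma_j$ with
$$
 \vol\{x\in Q:\ \dist(x,\Sigma_j)\le2^{-j}\}\ge b\,2^{-j(n-s)} .
$$
Then some $\theta$-flat set has dimension at least $s'$.
\end{lemma}

\begin{proof}
Inside some dyadic unit cube, $\Sigma_j$ meets at least $b'2^{js}$ half-open dyadic cubes of generation $j$, where $b'>0$ does not depend on $j$. Pick a point of $\Sigma_j$ in each, and let $\mu$ be the uniform probability on these points. Among the dyadic cubes $P$ of generation $i\in[0,j]$, choose one maximizing $2^{is'}\mu(P)$. Then
$$
 1\le2^{is'}\mu(P)\le2^{js'}2^{n(j-i)}/(b'2^{js}),
$$
so $j-i\to\infty$. Map $P$ homothetically onto $[0,1)^n$ and normalize $\mu|_P$. We obtain a probability $\mu_j$ carried by a $\theta$-flat set $\Sigma_j'$. By maximality, it gives mass at most $2^{-ls'}$ to each dyadic cube of generation $l\le j-i$.

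Along a subsequence, $\mu_j$ converges weakly to a probability $\mu_\infty$, and $s_{\Sigma_j'}$ converges locally uniformly to a function $u$. The measure $\mu_\infty$ is carried by $\Sigma=\{u=0\}$, and $\mu_\infty(B(x,r))/r^{s'}$ is bounded. Hence $\dim\Sigma\ge s'$.

Finally, let $x\in\Sigma$ and $r>0$. Take $x_j\in\Sigma'_j$ tending to $x$, and pass to a subsequence along which the vectors in \eqref{eq:flat} converge to some $\nu$. If $y\in B(x,r)$ and $\pm\langle\nu,y-x\rangle>\theta r$, then a fixed ball around $y$ eventually lies on the corresponding side of $\Sigma_j'$. So $\pm u(y)>0$, and $\Sigma$ is $\theta$-flat.
\end{proof}

\subsection{Smoothing}

Smoothing by convolution alone can lose powers of $n$. We use instead a variant of the Lasry--Lions regularization \cite{LL}, obtained from a convex envelope as in \cite{ALM}. Hessians are measured in the operator norm. We shall use the elementary inequality
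\begin{equation}\label{eq:landau}
 |\nabla u(y)|\le\frac1r\sup_{\cB(y,r)}|u|+\frac r2\sup_{\cB(y,r)}\|\nabla^2u\| .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\psi:\R^n\to\R$, $\varnothing\ne E\subseteq\R^n$ and $L,r>0$. Suppose that for each $x\in E$ there is an affine function $A_x$ with
$$
 |\psi(y)-A_x(y)|\le L\big(r+|y-x|^2/r\big),\qquad\forall y\in\R^n .
$$
Then there is $\tilde\psi\in C^\infty(\R^n)$ with $\|\nabla^2\tilde\psi\|\le2L/r$ such that, for every $x\in E$,
$$
 |\tilde\psi-A_x|\le6Lr\ \text{ on }\cB(x,2r),\qquad|\nabla\tilde\psi-\nabla A_x|\le7L\ \text{ on }\cB(x,r).
$$
In particular, if $\psi$ is $L$-Lipschitz, one can have $|\tilde\psi-\psi|\le6Lr$, $|\nabla\tilde\psi|\le7L$ and $\|\nabla^2\tilde\psi\|\le2L/r$ everywhere.
\end{lemma}

\begin{proof}
Put $e_x(y)=L(r+|y-x|^2/r)$ and $q(y)=L|y|^2/r$. Then
$$
 \psi_-:=\sup_{x\in E}(A_x-e_x)\le\psi\le\inf_{x\in E}(A_x+e_x)=:\psi_+ ,
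$$
where $\psi_-+q$ is convex and $\psi_+-q$ is concave. Let $W$ be the convex envelope of $\psi_++q$ and let $v=W-q$. Then $\psi_-\le v\le\psi_+$.

The central second differences of $\psi_++q$ with step $z$ are at most $4L|z|^2/r$. Translating all points of a convex combination by $\pm z$ shows that the same holds for $W$. Since $W$ is convex,
$$
 |v(y+z)+v(y-z)-2v(y)|\le2L|z|^2/r .
$$
Let $\tilde\psi$ be the convolution of $v$ with an even smooth probability density supported in $B(0,r)$. It satisfies the Hessian bound, and $|\tilde\psi-v|\le Lr$. The two estimates follow from $|v-A_x|\le e_x$ and \eqref{eq:landau}. For the last assertion take $E=\R^n$ and $A_x\equiv\psi(x)$.
\end{proof}

\subsection{Chains of smooth functions}

For a smooth function $u$ and an integer $j\ge0$, define pointwise
$$
 [u]_j=\max\{2^j|u|,\ |\nabla u|,\ 2^{-j}\|\nabla^2u\|\}.
$$

\begin{definition}
Let $0<\theta\le1/200$. A \emph{$\theta$-chain} is a sequence $(g_j)_{j\ge0}$ in $C^\infty(\R^n)$ such that $g_0$ is affine and nonconstant, and $[g_{j+1}-g_j]_j\le\theta|\nabla g_j|$ on $\R^n$ for every $j$. We write $a_j=|\nabla g_j|$ and $\nu_j=\nabla g_j/a_j$.
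\end{definition}

\begin{lemma}\label{lem:chain}
A $\theta$-chain converges uniformly to a function $g$, and the following hold.
\begin{enumerate}
\item $\|\nabla^2g_j\|\le2\theta2^ja_j$ and $|g-g_j|\le3\theta2^{-j}a_j$.
\item $\ln a_j$ and $\nu_j$ are $2\theta2^j$-Lipschitz, and $|\nu_{j+1}-\nu_j|\le2\theta$.
\item If $|y-x|\le2^{-j}$, then both $g(y)$ and $g_j(y)$ differ from $g(x)+\langle\nabla g_j(x),y-x\rangle$ by at most $11\theta2^{-j}a_j(x)$.
\item Every level set of $g$ is $22\theta$-flat.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(1-\theta)a_j\le a_{j+1}\le(1+\theta)a_j$. So $a_j>0$, the chain converges uniformly, and
$$
 \|\nabla^2g_j\|\le\theta a_j\sum_{i<j}2^i(1-\theta)^{i-j},\qquad|g-g_j|\le\theta a_j\sum_{i\ge j}2^{-i}(1+\theta)^{i-j}.
$$
This gives (1). Assertion (2) follows by differentiation and from the inequality $\big|p/|p|-q/|q|\big|\le2|p-q|/|p|$.

By (2), $a_j\le2a_j(x)$ on $\cB(x,2^{-j})$. In units of $\theta2^{-j}a_j(x)$, the Taylor remainder of $g_j$ on this ball is at most $2$, while $|g-g_j|$ is at most $3$ at $x$ and at most $6$ at $y$. This gives (3).

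For $r\le1$, property \eqref{eq:flat} follows from (3) with $2^{-j-1}<r\le2^{-j}$. For $r>1$ it follows from $|g-g_0|\le3\theta a_0$, which also shows that the level sets are nonempty.
\end{proof}

It suffices to prescribe a chain near a given set. This is in the spirit of the Reifenberg theorem for sets with holes \cite{DT2}, but here the constants must be absolute.

\begin{lemma}\label{lem:glue}
There are absolute constants $\eta_0,C_0>0$ with the following property. Let $E\ne\varnothing$ be compact, $N_j=\{\dist(\cdot,E)\le2^{-j}\}$ and $0<\eta\le\eta_0$. Let $h_j\in C^\infty(\R^n)$, with $h_0$ affine, satisfy
$$
 [h_{j+1}-h_j]_j\le\eta\quad\text{and}\quad|\nabla h_j|\ge1/8\qquad\text{on }N_j,\quad\forall j\ge0 .
$$
Then there is a $C_0\eta$-chain with $g_j=h_j$ on $E$ and $g_j=g_0$ outside $N_0$.
\end{lemma}

\begin{proof}
Smooth $\dist(\cdot,E)$ by Lemma \ref{lem:smooth} with $r=2^{-j}/60$, multiply by $2^j$, and compose with a fixed smooth cutoff. This gives $\chi_j:\R^n\to[0,1]$, supported in $N_j$ and equal to $1$ near $N_{j+1}$, with $|\nabla\chi_j|\le C2^j$ and $\|\nabla^2\chi_j\|\le C4^j$. Put
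$$
 g_0=h_0,\qquad g_{j+1}=g_j+\chi_j(h_{j+1}-h_j).
$$
Then $[g_{j+1}-g_j]_j\le C\eta$ everywhere, and $g_k=h_k$ near $N_k$.

Given $x\in N_0$ and $j$, let $k\le j$ be the largest index with $x\in N_k$. Near $x$, the function $g_j$ equals $g_k$ or $g_{k+1}$. So $|\nabla g_j(x)|\ge1/8-C\eta\ge1/16$ if $\eta_0$ is small. Outside $N_0$ we have $\nabla g_j=\nabla h_0$. The assertion follows.
\end{proof}

\section{Examples and sharp estimates}\label{sec:main}

\subsection{Large sets of weak sharp minimizers}

Both constructions use the periodic function
\begin{equation}\label{eq:F}
 F(z)=\frac1N\sum_{i=1}^N\cos(\sqrt N z_i),\qquad z\in\R^N .
\end{equation}
The quantities $|F|$, $|\nabla F|$ and $\|\nabla^2F\|$ are at most $1$, and $|\nabla F(z)|^2=(1-F(2z))/2$. The period cube $P=[0,2\pi/\sqrt N]^N$ has diameter $2\pi$. At a typical point, $|\nabla F|$ is of order $1$ while $F$ is of order $N^{-1/2}$. So, for large $N$, most of the volume lies very close to one hypersurface of moderate curvature. The first example is made to follow smaller and smaller copies of this hypersurface, turning slowly from each copy to the next.

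\begin{theorem}\label{thm:big}
For every $n\ge2$ and $0<\eps\le1$ there is an $\eps$-nondegenerate function $h$ on $\R^n$ such that $\Argmin|h|=Z(h)$ is $(\sqrt\eps/16)$-flat and
$$
 \dim Z(h)\ge n-10\exp\big(-ne^{-C/\sqrt\eps}\big).
$$
\end{theorem}

\begin{proof}
Let $m\ge8$ be the least integer with $4/m\le\eta_0$ and $88C_0/m\le\sqrt\eps/16$. Then $m\le C/\sqrt\eps$. Put
$$
 N=\lfloor(n-1)/3\rfloor,\qquad b=3\exp(-N16^{-m}/2).
$$
Since $N\ge n/3-1$, we have $2b\le10\exp(-n16^{-m-1})$. By Lemma \ref{lem:flatnd}, it suffices to find a $(\sqrt\eps/16)$-flat set of dimension at least $n-2b$. If $b>1/2$, a hyperplane will do. Assume $b\le1/2$.

\emph{A self-similar set.} Let $z$ be uniformly distributed in $P$. Hoeffding's inequality bounds the probability of each of the events $F>t$ and $F<-t$ by $e^{-Nt^2/2}$. Hence, with probability at least $1-b$,
$$
 |F(z)|\le4^{-m}\quad\text{and}\quad|\nabla F(z)|\ge1/2 .
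$$
Divide $P$ into $8^{mN}$ equal closed cubes, and keep those containing such a point. At least $(1-b)8^{mN}$ cubes are kept. Their diameter is $2\pi8^{-m}\le4^{-m}$, so on each of them
\begin{equation}\label{eq:good}
 |F|\le2\cdot4^{-m},\qquad|\nabla F|\ge1/3 .
\end{equation}
Let $K$ be the attractor of the homotheties mapping $P$ onto the cubes kept. By periodicity, \eqref{eq:good} holds on $8^{ml}K$ for every integer $l\ge0$. Define
$$
 E=K\times2^{-m}K\times4^{-m}K\times[0,2^{-m}]^{n-3N}\subset\R^n .
$$
The dimension formula for self-similar sets gives $\dim K\ge N+\log(1-b)/(3m)$. Hausdorff dimension is superadditive under products (see \cite{Fa} for both facts), so
$$
 \dim E\ge n+\frac{\log(1-b)}m\ge n-b .
$$

\emph{A flat set containing $E$.} Write $x=(x^0,x^1,x^2,x')$ according to the four factors of $E$. Put $F_{-1}(x)=x'_1$ and
$$
 F_k(x)=2^{-km}F\big(2^{km}x^{k\bmod3}\big),\qquad k\ge0 .
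$$
For all $k\ge-1$ we have $|\nabla F_k|\le1$ and $\|\nabla^2F_k\|\le2^{km}$. By \eqref{eq:good},
\begin{equation}\label{eq:Fk}
 |F_k|\le2\cdot2^{-(k+2)m},\qquad|\nabla F_k|\ge1/3\qquad\text{on }E .
\end{equation}
Consecutive functions $F_{k-1}$, $F_k$ depend on different coordinates, so their gradients are orthogonal. For $j=km+i$ with $k\ge0$ and $0\le i<m$, set
$$
 h_j=\Big(1-\frac im\Big)F_{k-1}+\frac imF_k .
$$
Then $h_0$ is affine and $h_{j+1}-h_j=(F_k-F_{k-1})/m$.

Consider the points within distance $2^{-j}$ of $E$. There \eqref{eq:Fk} gives $|F_{k-1}|,|F_k|\le2\cdot2^{-j}$, and hence $[h_{j+1}-h_j]_j\le4/m$. At the same points,
$$
 |\nabla F_{k-1}|\ge1/3-2^{-m},\qquad|\nabla F_k|\ge1/3-2^{-i}.
$$
Use the first bound if $i\le m/2$ and the second otherwise. By orthogonality, $|\nabla h_j|\ge\frac12(\frac13-\frac1{16})\ge\frac18$.

Lemma \ref{lem:glue} now provides a $(4C_0/m)$-chain. Its limit $g$ vanishes on $E$, because $h_j\to0$ on $E$. By Lemma \ref{lem:chain}(4), $\{g=0\}$ is the required flat set.
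\end{proof}

For smaller $\eps$ there are too few scales between $1$ and $n^{-1/2}$ to turn through a right angle. One can still turn by an angle of order $\sqrt\eps\log n$. This increases area by a relative amount of order $\eps\log^2n$ over $\log n$ scales.

\begin{theorem}\label{thm:small}
For every $n\ge2$ and $0<\eps\le1/\log^2n$ there is an $\eps$-nondegenerate function $h$ on $\R^n$ such that $\Argmin|h|=Z(h)$ is $(\sqrt\eps/16)$-flat and
$$
 \dim Z(h)\ge n-1+c\,\eps\log n .
$$
\end{theorem}

\begin{proof}
Put $\theta=\sqrt\eps/352$ and $m=\lceil\frac12\log n\rceil$, so that $\theta m\le1/352$. Take $N=n$ in \eqref{eq:F}. Fix a smooth compactly supported function $\chi$ with $\chi(t)=t$ on $[-2,2]$, and let $V_i=2^{-i}\chi(2^iF)$ for $0\le i<m$. Then $[V_i]_i\le C$. Wherever $|F|\le2/\sqrt n$, we have $V_i=F$ and $\nabla V_i=\nabla F$.

Let $z$ be uniform in $P$, and let $\Pi$ be the orthogonal projection onto any hyperplane through $0$. The mean of $F^2$ is $1/(2n)$, so $|F|>2/\sqrt n$ has probability at most $1/8$. The mean of $|\Pi\nabla F|^2$ is $(n-1)/(2n)\ge1/4$, so $|\Pi\nabla F|\ge1/4$ has probability at least $3/16$. Thus, with probability at least $1/16$,
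\begin{equation}\label{eq:event}
 |F(z)|\le2/\sqrt n\quad\text{and}\quad|\Pi\nabla F(z)|\ge1/4 .
\end{equation}

\emph{The chain.} We build a $\theta$-chain in blocks of length $m$, starting from $g_0(x)=x_1$. Suppose it is defined up to $j=km$. Lemma \ref{lem:chain}, applied to its constant continuation, shows that $\ln a_j$ is $2\theta2^j$-Lipschitz. Smooth this function by Lemma \ref{lem:smooth} with $r=2^{-j}$ and exponentiate. We get a smooth $w$ with
$$
 e^{-12\theta}\le w/a_j\le e^{12\theta},\qquad|\nabla w|\le14\theta2^jw,\qquad\|\nabla^2w\|\le4^jw .
$$
For $\sigma\in\{-1,1\}$ and $\omega\in P$, put
$$
 g_{j+i+1}(x)=g_{j+i}(x)+\sigma\beta\theta2^{-j}w(x)V_i(2^jx+\omega),\qquad0\le i<m .
$$
For a small absolute constant $\beta\in(0,1)$ we have $[g_{j+i+1}-g_{j+i}]_{j+i}\le\theta a_j/2$. It follows that $a_{j+i}\ge a_j/2$. So every choice of $(\sigma,\omega)$ continues the $\theta$-chain.

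Fix $x$ and write $\nabla g_{j+m}(x)=p+\sigma q$, where $p=\nabla g_j(x)$ and $q$ does not depend on $\sigma$. Let $\Pi$ project onto $p^\perp$. By the triangle inequality in the plane,
$$
 \tfrac12\big(|p+q|+|p-q|\big)\ge\big(|p|^2+|\Pi q|^2\big)^{1/2}.
$$
If $z=2^jx+\omega$ satisfies \eqref{eq:event}, then
$$
 q=\beta\theta m\big(w(x)\nabla F(z)+2^{-j}F(z)\nabla w(x)\big),\qquad|\Pi q|\ge\beta\theta m|p|/8 .
$$
Hence the mean of $a_{j+m}(x)$ over $(\sigma,\omega)$ is at least $(1+c\theta^2m^2)a_j(x)$. Integrate over $Q=[0,1]^n$ and choose $(\sigma,\omega)$ for which the integral is at least its mean. Repeating this for every block gives a chain with
\begin{equation}\label{eq:growth}
 \int_Qa_j\,dx\ge2^{\delta j}\quad\text{for }j=0,m,2m,\dots,\qquad\text{where }\delta=c\,\theta^2m .
\end{equation}

\emph{The level sets.} Let $g$ be the limit and $I$ the bounded interval $g(Q+\cB(0,1))$. By Lemma \ref{lem:chain}(3), $g$ takes on $\cB(x,2^{-j})$ every value within $2^{-j}a_j(x)/2$ of $g(x)$. By Fubini's theorem and \eqref{eq:growth}, for every multiple $j$ of $m$,
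$$
 \int_I\vol\{x\in Q:\ \dist(x,g^{-1}(t))\le2^{-j}\}\,dt\ge2^{-j(1-\delta)} .
$$
All level sets of $g$ are $22\theta$-flat, and $22\theta=\sqrt\eps/16$. So Lemma \ref{lem:blow} applies with $s=n-1+\delta$ and $s'=n-1+\delta/2$. Lemma \ref{lem:flatnd} completes the proof.
\end{proof}

\subsection{Optimality for crossing sets}

The normal direction of a chain turns by at most $2\theta$ per scale. So the normal field of a much coarser scale is still transversal to the level sets, while its divergence is small. Both estimates below use this field.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $0<\eps\le c$, and let $h$ be $\eps$-nondegenerate on $\R^n$. Then
$$
 \dim Z(h)\le n-\tfrac13\exp\big(-ne^{-c/\sqrt\eps}\big).
$$
If also $\eps\le c/\log^2n$, then $\dim Z(h)\le n-1+C\eps\log n$.
\end{theorem}

\begin{proof}
It suffices to estimate the dimension of $E=Z(h)\cap\cB(x_0,1)$ for $x_0\in Z(h)$.

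\emph{Step 1: a chain whose limit vanishes on $E$.} Let $x\in E$, $r>0$ and $R=r/\sqrt\eps$. By Lemma \ref{lem:ascent} there is $y_+\in\cB(x,R)$ with $h(y_+)\ge R$. Put $\xi_+=(1+\eps)(y_+-x)/R$. Since $h(x)=0$, we have $|\xi_+|\ge1$. For every $y$,
$$
 h(y)\ge R-(1+\eps)\frac{R^2+|y-y_+|^2}{2R}\ge\langle\xi_+,y-x\rangle-e(y),
$$
where $e(y)=\sq\eps\,(r+|y-x|^2/r)$. The same argument applied to $-h$ gives a vector $\xi_-$ with $h(y)\le\langle\xi_-,y-x\rangle+e(y)$. Comparing the two bounds on the sphere $|y-x|=r$, we find $|\xi_+-\xi_-|\le4\sqrt\eps$. Hence
\begin{equation}\label{eq:affine}
 |h(y)-\langle\xi_+,y-x\rangle|\le3\sqrt\eps\,\big(r+|y-x|^2/r\big),\qquad\forall y\in\R^n .
\end{equation}

Let $h_0$ be the affine function in \eqref{eq:affine} for $x=x_0$ and $r=1$. For $j\ge1$, let $h_j$ be given by Lemma \ref{lem:smooth} and \eqref{eq:affine} with $r=2^{1-j}$. Then $\|\nabla^2h_j\|\le C\sqrt\eps\,2^j$, and $|\nabla h_j|\ge1-21\sqrt\eps$ within distance $2^{-j}$ of $E$. Within distance $2^{1-j}$ of $E$, both $h_j$ and $h_{j+1}$ differ from $h$ by at most $C\sqrt\eps\,2^{-j}$. By \eqref{eq:landau}, Lemma \ref{lem:glue} applies with $\eta=C\sqrt\eps$.

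We obtain a $\theta$-chain with $\theta=C\sqrt\eps$ whose limit $g$ vanishes on $E$. All its terms agree outside $\cB(x_0,2)$. By Lemma \ref{lem:chain}(2),
\begin{equation}\label{eq:div}
 |\dive\nu_i|\le2n\theta2^i .
\end{equation}

\emph{Step 2: the first estimate.} Let $m=\lfloor1/(16\theta)\rfloor-1$, $j\ge m$ and $r=2^{-j}$. Let $\Phi$ be the flow of the field $\nu_{j-m}$ at time $r/2$. By \eqref{eq:div}, $\Phi$ is a diffeomorphism whose Jacobian is at least
$$
 J:=\exp\big(-n2^{-1/(16\theta)}\big)\le\exp(-n\theta2^{-m}).
$$
For $x\in E$ we have $|\nu_{j-m}-\nu_j(x)|\le2\theta(m+1)\le1/8$ on $B(x,r)$. Thus, for $y\in B(x,r/8)$,
$$
 |\Phi(y)-x|<5r/8,\qquad\langle\nu_j(x),\Phi(y)-x\rangle>5r/16 .
$$
Since $11\theta<1/16$, Lemma \ref{lem:chain}(3) shows that $g>0$ on $B(\Phi(y),r/4)$. Consequently $r/4\le\dist(\Phi(y),E)<r$.

Writing $V(r)=\vol\{\dist(\cdot,E)<r\}$, we conclude that $V(r)\ge(1+J)V(r/8)$. Iteration gives
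$$
 \dim E\le n-\tfrac13\log(1+J)\le n-J/3 .
$$

\emph{Step 3: the second estimate.} Now let $m=\lceil\log n\rceil$. By the additional hypothesis we may assume $\theta m\le1/8$. Extend $j\mapsto g_j$ to real $t\ge0$ by linear interpolation. Put
$$
 \nu_t=\frac{\nabla g_t}{|\nabla g_t|},\qquad\Sigma_t=\{g_t=0\}\cap B(x_0,3),\qquad A(t)=\mathcal H^{n-1}(\Sigma_t).
$$
Fix an integer $j\ge m$ and let $M=\sup_{[j,j+m]}A$, which is finite. Let $t\in[j,j+m]$.

On the time interval $(i,i+1)$, the surfaces move with normal speed at most $2\theta2^{-i}$. By the area formula, the symmetric difference $\Delta$ of $\{g_t<0\}$ and $\{g_j<0\}$ has volume at most $4\theta2^{-j}M$. The field $v=\nu_{j-m}$ satisfies $|v-\nu_t|\le4\theta m$ and, by \eqref{eq:div}, $|\dive v|\le2\theta2^j$. The two sublevel sets agree near the boundary of $B(x_0,3)$, so the divergence theorem gives
$$
 (1-8\theta^2m^2)A(t)\le\int_{\Sigma_t}\langle v,\nu_t\rangle\le\int_{\Sigma_j}\langle v,\nu_j\rangle+\int_\Delta|\dive v|\le A(j)+8\theta^2M .
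$$
Taking the supremum over $t$ yields
$$
 A(j+m)\le M\le\frac{A(j)}{1-16\theta^2m^2}\le2^{32\theta^2m^2}A(j).
$$
Hence $A(j)\le A(m)\,2^{32\theta^2mj}$ for all positive multiples $j$ of $m$.

Finally, let $x\in E$ and $r=2^{-j}$. By Lemma \ref{lem:chain}(3), $g_j$ has opposite signs at $x+z\pm\frac r2\nu_j(x)$ whenever $z\perp\nu_j(x)$ and $|z|<r/2$. So the projection of $\Sigma_j\cap B(x,r)$ along $\nu_j(x)$ contains an $(n-1)$-dimensional ball of radius $r/2$. A $2r$-separated subset of $E$ therefore has at most $C(n)A(j)r^{1-n}$ points. It follows that $\dim E\le n-1+32\theta^2m$.
\end{proof}

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, for all $n\ge2$, estimate \eqref{eq:main1} holds when $0<\eps\le c$, and estimate \eqref{eq:main2} holds when $0<\eps\le c/\log^2n$. In particular, for suitable absolute constants and all sufficiently large $n$,
$$
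 D_n\Big(\frac c{\log^2n}\Big)\le n-1+\frac C{\log n},\qquad D_n\Big(\frac C{\log^2n}\Big)\ge n-10e^{-\sqrt n}.
$$
Estimates \eqref{eq:main1} and \eqref{eq:main2} remain true, in the same ranges, if $D_n(\eps)$ is replaced by the supremum of the dimensions of the $(\sqrt\eps/16)$-flat subsets of $\R^n$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:big}, \ref{thm:small} and \ref{thm:upper}. For the last assertion, note that the examples are flat, and that by Lemma \ref{lem:flatnd} every $(\sqrt\eps/16)$-flat set is the crossing set of an $\eps$-nondegenerate function.
\end{proof}

\begin{remark}
For the whole boundary of the solution set, Theorems \ref{thm:gen} and \ref{thm:small} give
$$
 c\,\eps\log n\le D_n^*(\eps)-(n-1)\le(n-1)\eps,\qquad0<\eps\le1/\log^2n .
$$
Thus the linear rate in $\eps$ is exact in each dimension. By Theorem \ref{thm:big}, no fixed $\eps>0$ keeps $n-D_n^*(\eps)$ bounded away from zero. We have not proved that the threshold for $D^*_n$ is also of order $1/\log^2n$: our results place it between the orders $1/n$ and $1/\log^2n$. The sign change enters the proof of Theorem \ref{thm:upper} only through the two-sided bound \eqref{eq:affine}.
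\end{remark}

\end{document}
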